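# One Bandwidth Schedule Drives Layer-wise Networks to Their Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Wu, Masoomi, Gretton and Dy states that a layer-wise network with Gaussian activations and Kernel Mean Embedding weights can improve strictly at every layer and converge to its global optimum. The published argument takes five lemmas. We revisit it with two questions. First, *can the bandwidths be written down in advance?* Second, *why does every layer help?* We show that one geometric schedule works, and that it moves each entry of the kernel matrix monotonically to its target. The proof is a single short induction based on the mean value theorem. Small examples show why the assumptions taken from the original proof are needed.

## 1 INTRODUCTION

Layer-wise networks are built in one forward pass, without backpropagation. Wu et al. (2022) proposed that their weights need no optimization either, since it is enough to add up the inputs belonging to each class. Their Theorem 1 makes three claims about these weights. The objective can be brought arbitrarily close to its optimum at any depth greater than one, it converges to that optimum, and it increases strictly along the way. We give a simpler proof of all three claims by answering two questions.

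1. *Can the bandwidths be written down in advance?*
2. *Why does every layer help?*

For Question 1, we let the inverse squared bandwidths, suitably normalized, be $T,T^2,T^3,\dots$ for one large number $T$. No choice is made after the first layer.

For Question 2, we use the fact that a Gaussian is nearly flat both near its center and far from it. Two nearby samples of one class therefore have almost the same kernel value against every sample, and the next layer places them closer still.

**Related Work.** The Hilbert-Schmidt Independence Criterion (HSIC; Gretton et al., 2005) was used as a layer-wise objective by Ma et al. (2020) and Pogodin and Latham (2020). The model and the theorem studied here are due to Wu et al. (2022); see also their workshop paper (Wu et al., 2020). Their Appendix B is the only earlier proof we know. It derives a lower bound on the objective class by class, takes nested limits in two consecutive bandwidths, and constructs an auxiliary sequence of tolerances.

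We keep two of their ideas. A small bandwidth makes distinct samples almost orthogonal (their Lemmas 2 and 3), which starts our induction. The optimality gap is a sum of nonnegative entrywise errors, as in the proof of their Theorem 2. We derive both below and use none of their lemmas.

Our inductive step replaces the rest of their argument. It also closes a gap. Their Lemma 5 improves layer $l$ by choosing the bandwidths of both layers $l-1$ and $l$, which changes the value already secured at layer $l-1$. A schedule fixed in advance avoids this.

The contraction of clusters under repeated kernel averaging is familiar from blurring mean shift (Cheng, 1995; Carreira-Perpiñán, 2006). That iteration is unsupervised and differs from ours, and we need no result about it.

## 2 MODELING THE NETWORK AS A RECURSION

**Layer Construction.** Let $x_1,\dots,x_n$ be samples from $\tau\ge2$ nonempty classes, with one-hot labels $y_i\in\mathbb R^\tau$. Let $\mathcal S$ be the set of ordered pairs $(i,j)$ with $y_i=y_j$, including $i=j$, and let $\mathcal S^c$ be its complement. Layer $l$ maps its input $r_i$ to $\psi_{\sigma_l}(W_l^\top r_i)$, where

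$$\langle\psi_\sigma(u),\psi_\sigma(v)\rangle=e^{-\|u-v\|^2/2\sigma^2}.$$

We write $K_l$ for the Gram matrix of its outputs. The closed-form weight is the Kernel Mean Embedding

$$W_s=\frac1{\sqrt{\zeta_l}}\sum_{k=1}^n r_ky_k^\top, \tag{1}$$

whose columns are the scaled class sums of the layer's inputs. The normalizer $\zeta_l>0$ may depend on those inputs in any way.

**Input Layer.** The original proof assumes that the inputs $r_i$ are distinct and lie in the feature space of a Gaussian kernel (Wu et al., 2022, App. B, items 12 and 14). It writes $\sigma_0$ and $\mathcal H_0$ for the bandwidth and risk of the layer producing them, and it tunes $\sigma_0$.

We adopt the same setting. Layer $0$ outputs $\psi_{\sigma_0}(W_0^\top x_i)$, where $\sigma_0$ is ours to choose and $W_0$ is any fixed matrix for which **the points $W_0^\top x_i$ are pairwise distinct**. For distinct samples, $W_0=I$ qualifies. Every layer $l\ge1$ uses $W_l=W_s$. Corollary 1 treats the other natural convention, in which layer 1 applies $W_s$ to the raw data.

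**The Recursion.** By Eq. (1), $W_s^\top r_i=\zeta_l^{-1/2}\sum_k\langle r_i,r_k\rangle y_k$. Put $\zeta_0=1$, $t_l=1/(2\zeta_l\sigma_l^2)$ and $z_0(i)=W_0^\top x_i$. The whole network is then described by

$$d_l(i,j)=\|z_l(i)-z_l(j)\|,\qquad K_l(i,j)=e^{-t_l\,d_l(i,j)^2},\qquad z_{l+1}(i)=\sum_kK_l(i,k)\,y_k. \tag{2}$$

Since the $y_k$ are unit vectors,

$$d_{l+1}(i,j)\le\sum_k|K_l(i,k)-K_l(j,k)|\le n. \tag{3}$$

**Network Objective.** Let $\bar y$ be the mean label and $\Gamma_{ij}=\langle y_i-\bar y,\,y_j-\bar y\rangle$. As in the original proof (item 16), the risk to be maximized and its optimum are

$$\mathcal H_l=\sum_{\mathcal S}\Gamma_{ij}K_l(i,j)-\sum_{\mathcal S^c}|\Gamma_{ij}|K_l(i,j),\qquad \mathcal H^*=\sum_{\mathcal S}\Gamma_{ij}.$$

Section 4 compares this with the trace form of HSIC. Let $K^*$ be the Neural Indicator Kernel of Wu et al., equal to $1$ on $\mathcal S$ and $0$ on $\mathcal S^c$. Since $\Gamma_{ij}>0$ on $\mathcal S$,

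$$\mathcal H^*-\mathcal H_l=\sum_{i,j}|\Gamma_{ij}|\,\big|K_l(i,j)-K^*(i,j)\big|. \tag{4}$$

The rows of $\Gamma$ sum to zero, so $\Gamma_{ij}\ne0$ for some pair in $\mathcal S^c$. In particular, every Gaussian layer has risk strictly below $\mathcal H^*$, whatever its weights.

## 3 ANALYZING THE RECURSION

Eq. (4) suggests following the kernel entries one at a time. If each moves steadily to its target, the risk must rise steadily to $\mathcal H^*$. The schedule

$$t_l=T^{\,l+1},\qquad\text{that is,}\qquad \sigma_l=\big(2\zeta_lT^{\,l+1}\big)^{-1/2}, \tag{5}$$

achieves this. App. A proves the following form of the theorem of Wu et al.

**Theorem 1.** *Fix any initial risk $h<\mathcal H^*$ and any $\delta>0$. For all sufficiently large $T$, the network with weights (1) and bandwidths (5) satisfies:*

*I. $\mathcal H^*-\mathcal H_L\le\delta$ at every depth $L\ge1$;*

*II. $\mathcal H_L\to\mathcal H^*$ as $L\to\infty$;*

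*III. $\mathcal H_l>\mathcal H_{l-1}$ for every $l\ge1$, and $\mathcal H_1>h$.*

Part III covers both meanings of "initial risk": the risk of layer 0, and an arbitrary prescribed value. The condition $h<\mathcal H^*$ is necessary by Eq. (4). All three parts hold for the same network, and the proof also gives the rate $\mathcal H^*-\mathcal H_L\le T^{-L-1}\sum_{i,j}|\Gamma_{ij}|$.

In outline, a large $T$ makes $K_0$ almost the identity, so $z_1(i)$ is almost the label $y_i$. From then on, distances between classes stay in $[1,n]$, while each distance within a class shrinks by a factor of at least $T$ per layer. Multiplying $t_l$ by $T$ therefore raises the exponent $t_ld_l^2$ between classes, while the exponent within classes still falls.

**What If Layer 1 Acts on the Raw Data?** This only shifts the numbering, except that the first comparison in Part III now involves a layer with no Gaussian layer before it.

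**Corollary 1.** *Suppose there is no layer 0, layer 1 applies $W_s$ to the raw samples, and the points $W_s^\top x_i$ are pairwise distinct. For every $\delta>0$, one choice of bandwidths gives Part I for all $L>1$, Part II, and $\mathcal H_l>\mathcal H_{l-1}$ for all $l\ge2$. Given any $\mathcal H_0<\operatorname{Tr}\Gamma$, the choice can also ensure $\mathcal H_1>\mathcal H_0$.*

**What Do the Kernels Converge To?** The same estimates give, for our network, the conclusions of Theorem 2 of Wu et al.

**Corollary 2.** *In Theorem 1, every entry of $K_l$ converges monotonically to the corresponding entry of $K^*$. The scatter trace ratio $\sum_{\mathcal S}d_l(i,j)^2\big/\sum_{\mathcal S^c}d_l(i,j)^2$ tends to $0$.*

Both corollaries are proved in App. B.

## 4 TESTING THE ASSUMPTIONS

The main text of Wu et al. can be read more broadly than the setting of their proof. The broader readings below are false, as App. C verifies. The proof of Theorem 1 does not depend on this section.

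**Can $\sigma_0$ Be Prescribed?** No. Example 1 gives five distinct samples and a value of $\sigma_0$ for which every $\sigma_1$ yields $\mathcal H_1<\mathcal H_0$. It also shows that a given layer cannot always be improved by appending another.

**Can Corollary 1 Start From a Larger Risk?** Not in general. In Example 2, the raw data have risk $\mathcal H_0=\operatorname{Tr}\Gamma<\mathcal H^*$, and every bandwidth gives $\mathcal H_1<\mathcal H_0$.

**Can Samples Coincide?** Points that coincide at one layer coincide at all later layers, so coinciding points with conflicting labels are never separated. Example 3 shows that even a repetition within one class can make Part I fail at every depth.

There is a simple remedy: take $W_0=I$ and count each repeated sample once in Eq. (1). The entrywise estimates of App. A then apply to the distinct samples, and hence to all pairs. By Eq. (4), the theorem then holds for every dataset without conflicting labels.

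**Is the Objective Always $\operatorname{Tr}(\Gamma K_l)$?** The two agree when $\Gamma_{ij}\le0$ on $\mathcal S^c$, which includes the sign pattern used by Wu et al. This holds for two classes and for classes of equal size.

It fails for class sizes $(1,1,3)$, where the two singletons have $\Gamma_{ij}=1/25$. Merging them lets the trace approach $\mathcal H^*+2/25$, so $\mathcal H^*$ is not the optimum of the trace. Even then, $|\operatorname{Tr}(\Gamma K_l)-\mathcal H^*|\le\mathcal H^*-\mathcal H_l$, so the bound in Part I and the limit in Part II carry over to the trace.

**Conclusion.** The bandwidths can be fixed in advance as a geometric sequence. Every layer then helps because it moves no kernel entry away from its target and strictly lowers every entry between classes.

**Limitations.** Like the original theorem, this result concerns the training samples and exact Gaussian feature maps. It makes no claim about generalization or finite random-feature approximations. The schedule is chosen to keep the proof short and is not a practical recommendation.

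## A Proof for Theorem 1

**Assumptions and Notations.** Let $\Delta=\min_{i\ne j}d_0(i,j)>0$ and $t_l=T^{\,l+1}$. We assume the following two conditions, which hold for all sufficiently large $T$.

1. $T>\max\{4n,\ n^2,\ \max_{i,j}d_0(i,j)^2\}$.
2. $2ne^{-T\Delta^2}\le\min\{T^{-4},\ \Delta/T\}$.

**Lemma 1.** *For every $l\ge1$:*

*(a) on $\mathcal S$, we have $d_l(i,j)\le d_{l-1}(i,j)/T$ and $d_l(i,j)\le T^{-l-3}$;*

*(b) on $\mathcal S^c$, we have $d_l(i,j)\ge1$.*

*Proof.* By Eq. (2), $\|z_1(i)-y_i\|\le ne^{-T\Delta^2}$. Thus $d_1(i,j)$ is within $2ne^{-T\Delta^2}$ of $\|y_i-y_j\|$, which is $0$ on $\mathcal S$ and $\sqrt2$ on $\mathcal S^c$. Condition 2 gives the case $l=1$, the pairs $i=j$ being trivial. Now assume the lemma for some $l\ge1$.

**Pairs in $\mathcal S$.** The function $f(s)=e^{-t_ls^2}$ satisfies

$$|f'(s)|=2t_ls\,e^{-t_ls^2}\le4T^{-2}\qquad\text{on }[0,T^{-l-3}]\text{ and on }[1,\infty).$$

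On the first interval, this follows from $t_ls\le T^{-2}$. On the second, it follows from $e^{-u}\le2/u^2$ and $t_l\ge T^2$.

Let $(i,j)\in\mathcal S$ and let $k$ be any sample. The distances $d_l(i,k)$ and $d_l(j,k)$ both lie in the first interval if $k$ is in the class of $i$ and $j$, and both lie in the second otherwise. They differ by at most $d_l(i,j)$. The mean value theorem and Eq. (3) give

$$d_{l+1}(i,j)\le4nT^{-2}\,d_l(i,j)\le d_l(i,j)/T\le T^{-l-4}.$$

**Pairs in $\mathcal S^c$.** For any $i$, the coordinate of $z_{l+1}(i)$ belonging to its own class is at least $K_l(i,i)=1$. By (b), every other coordinate is at most $ne^{-t_l}\le n/T\le1/4$. Samples from different classes therefore differ by at least $3/4$ in two coordinates, so $d_{l+1}(i,j)\ge\frac34\sqrt2>1$. ∎

*Proof of Theorem 1.*

**Parts I and II.** Let $l\ge1$. By Lemma 1, on $\mathcal S$ we have $1-K_l(i,j)\le t_ld_l(i,j)^2\le1/t_l$, and on $\mathcal S^c$ we have $K_l(i,j)\le e^{-t_l}\le1/t_l$. Eq. (4) gives

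$$0\le\mathcal H^*-\mathcal H_l\le T^{-l-1}\sum_{i,j}|\Gamma_{ij}|.$$

This proves Part II. Once $T^{-2}\sum_{i,j}|\Gamma_{ij}|<\min\{\delta,\ \mathcal H^*-h\}$, it also proves Part I and $\mathcal H_1>h$.

**Part III.** Let $l\ge1$. Condition 1 and Eq. (3) give $d_{l-1}(i,j)^2<T$ for all pairs. By Lemma 1,

$$t_l\,d_l(i,j)^2\le t_{l-1}\,d_{l-1}(i,j)^2\quad\text{on }\mathcal S,$$

$$t_l\,d_l(i,j)^2\ge T\,t_{l-1}>t_{l-1}\,d_{l-1}(i,j)^2\quad\text{on }\mathcal S^c.$$

From layer $l-1$ to layer $l$, no error $|K(i,j)-K^*(i,j)|$ increases, and every error on $\mathcal S^c$ strictly decreases. Some pair in $\mathcal S^c$ has $\Gamma_{ij}\ne0$, so Eq. (4) gives $\mathcal H_l>\mathcal H_{l-1}$. ∎

## B Proof for Corollaries 1 and 2

*Proof of Corollary 1.* Apply Theorem 1 with $W_0$ equal to the matrix $W_s$ of the raw samples, and raise every layer index by one. As $T\to\infty$, the first Gram matrix tends to the identity. Its risk tends to $\operatorname{Tr}\Gamma$, and so eventually exceeds any given $\mathcal H_0<\operatorname{Tr}\Gamma$. ∎

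*Proof of Corollary 2.* The proof of Theorem 1 shows that $|K_l(i,j)-K^*(i,j)|$ is nonincreasing in $l$ and is at most $T^{-l-1}$ for $l\ge1$. By Lemma 1, the scatter trace ratio is at most $n^2T^{-2l-6}$. ∎

## C Details of the Counterexamples

**Example 1 (a prescribed $\sigma_0$).** Take $W_0=1$, $t_0=1$ and the real samples $0,\ \eta,\ 2\eta,\ \sqrt{\ln10},\ 1/\eta$. The first four form one class and the fifth forms the other. Then $\Gamma=\frac2{25}vv^\top$ with $v=(1,1,1,1,-4)^\top$. As $\eta\downarrow0$, we have $\mathcal H^*-\mathcal H_0\to10.8/25$ and

$$z_1(i)\to(3.1,\,0)\ \ (i\le3),\qquad z_1(4)\to(1.3,\,0),\qquad z_1(5)\to(0,\,1).$$

Since $1.3^2+1<1.8^2$, we can fix a small $\eta$ with $\mathcal H^*-\mathcal H_0<12/25$ and $d_1(4,5)<d_1(i,4)$ for $i\le3$. For every $\sigma_1$ we then have $K_1(4,5)>K_1(i,4)$, and Eq. (4) gives

$$\mathcal H^*-\mathcal H_1\ge\frac4{25}\Big[\sum_{i\le3}\big(1-K_1(i,4)\big)+4K_1(4,5)\Big]>\frac{12}{25}.$$

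Hence $\mathcal H_1<\mathcal H_0$.

**Example 2 (the threshold in Corollary 1).** Take the one-dimensional data $X=\sqrt6\,(1,2,4)^\top$, with the middle sample in one class and the outer two in the other. Then $\Gamma=\frac29vv^\top$ with $v=(1,-2,1)^\top$. The raw data have risk

$$\mathcal H_0=\operatorname{Tr}(\Gamma XX^\top)=\tfrac43=\operatorname{Tr}\Gamma<\tfrac{16}9=\mathcal H^*.$$

The weight $W_s$ multiplies all distances by one positive constant. For every bandwidth there is therefore a $q\in(0,1)$ with $\mathcal H_1=\frac29(6-4q-4q^4+2q^9)<\frac43$.

**Example 3 (a repeated sample).** Take $W_0=I$. Let $x_1=x_2\ne x_3$ form the first class, and let a further point $x_4$ form the second. We claim there are constants $C_l\ge1$, independent of the bandwidths, such that $d_l(i,j)\le C_l\,d_l(1,3)$ for all pairs.

This is clear for $l=0$. If it holds for $l$, then $K_l(i,j)\ge K_l(1,3)^{C_l^2}$, and Bernoulli's inequality gives

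$$1-K_l(i,j)\le C_l^2\big(1-K_l(1,3)\big). \tag{6}$$

By Eq. (3), $d_{l+1}(i,j)\le4C_l^2(1-K_l(1,3))$. The first coordinate of $z_{l+1}(1)-z_{l+1}(3)$ equals

$$\big(2+K_l(1,3)\big)-\big(2K_l(1,3)+1\big)=1-K_l(1,3).$$

Thus $d_{l+1}(1,3)\ge1-K_l(1,3)$, and $C_{l+1}=4C_l^2$ works.

At any depth $L$, Eq. (6) gives $K_L(1,4)+C_L^2(1-K_L(1,3))\ge1$. By Eq. (4),

$$\mathcal H^*-\mathcal H_L\ge\min\{|\Gamma_{14}|,\ \Gamma_{13}/C_L^2\}>0$$

for all bandwidths, so Part I fails.
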